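# NEARLY OPTIMAL EXACT REGULARIZATION IN POLYNOMIAL TIME FOR BOUNDED LINEAR PROGRAMS WITH GAUSSIAN COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding $\delta$ times a 1-strongly convex function to the objective of a linear program (LP) makes the solution a $(1/\delta)$-Lipschitz function of the cost. We show that, when the cost carries Gaussian noise, this stability can be obtained in polynomial time with nearly the least possible loss of exactness. For each fixed $\varepsilon>0$ and every rational polytope, we construct a randomized regularizer from the constraints alone. The regularized LP can be solved to any number of digits in polynomial time. Let the cost be an arbitrary base vector plus isotropic Gaussian noise of level $\sigma$, let $w$ be the Gaussian width of the polytope, and put $s=\delta w/\sigma$. The regularized solution is exactly optimal except with probability at most $(1+\varepsilon)s+\pi s^2$. For $s$ below a constant that depends only on $\varepsilon$, and for every base cost, the failure probability matches that of the best $(1/\delta)$-Lipschitz map, computable or not, up to a factor $1+O(\varepsilon)$ and an additive term $O(e^{-1/\sqrt s})$. For centered costs, the best success probability tends to $e^{-s}$ as the ratio of width to diameter grows, and the regularizer attains this limit to within $\varepsilon s$.

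**Key words.** linear programming, exact regularization, smoothed analysis, Gaussian width, concave envelope

## 1. Introduction.

Let $F=\{x\in\mathbb R^n\mid Ax\le b\}$ be a polytope. We study the linear program

$$\text{(P)}\qquad \underset{x}{\text{minimize}}\ \ c^Tx\quad\text{subject to}\quad x\in F$$

and its regularized version

$$(\mathrm P_\delta)\qquad \underset{x}{\text{minimize}}\ \ c^Tx+\delta\phi(x)\quad\text{subject to}\quad x\in F.$$

Here $\delta>0$, and $\phi$ is continuous and 1-strongly convex on $F$; that is, $\phi-\frac12\|\cdot\|^2$ is convex. Problem $(\mathrm P_\delta)$ has a unique solution $x_\delta(c)$, and the map $c\mapsto x_\delta(c)$ is $(1/\delta)$-Lipschitz. A larger parameter thus gives more stability. The regularization is *exact* if $x_\delta(c)$ also solves (P).

Mangasarian and Meyer [MM79] proved exactness for all $\delta$ below a positive threshold. Friedlander [Fri05] extended this to nondifferentiable regularizers, and Friedlander and Tseng [FT07] treated general convex programs. Two difficulties are raised at the end of [Fri05]: the threshold is known only after (P) has been solved, and the regularized solution comes with no test of exactness. No Lipschitz map can be exact for all costs near a tie between two vertices, so some costs must be excepted if $\delta$ is chosen in advance. We use the smoothed model [ST04], in which $c=\bar c+\sigma g$ with $\bar c$ arbitrary and $g$ standard Gaussian.

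We ask how likely exactness can be at a given $\delta$ if we are free to choose the regularizer, and whether this is achievable in polynomial time. In §3 we give nearly matching answers for every rational polytope. The scale of the parameter is $\sigma/w$, where $w$ is the Gaussian width of $F$. Neither the number of vertices nor the conditioning of $A$ plays a role. The leading constant in the failure probability is optimal up to a factor arbitrarily close to one, even in comparison with Lipschitz maps that are not computable and are tailored to $\bar c$ and $\sigma$. The regularizer also supplies a test: a regularized solution that is a vertex solves (P).

The average-case study of the threshold was begun by Friedlander, Kubal, Plan, and Scott [FKPS25]. Their bounds are explicit when the regularizer has, at every vertex, a subgradient in the normal cone. This holds for Tikhonov regularization on a polytope inscribed in a sphere about the origin. In other cases their bounds involve condition numbers of the normal cones or sums over their facets. For 0/1 polytopes, Friedlander [Fri26] obtained a Gaussian-width bound for Tikhonov regularization, and an exponential limit law for families such as the assignment polytopes. González-Sanz and Nutz [GN24] express the Tikhonov threshold for a fixed cost as an extremum over all vertices. Our result carries the rate of [Fri26] to all rational polytopes. We show in §4 that smooth regularizers of bounded condition number cannot do so. A qualitative relative of our result is the theorem of Azagra and Hajłasz [AH21] that a convex function agrees with a convex $C^{1,1}$ function on most of any set of finite measure.

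Our starting point is the largest variance of a distribution on $F$ with mean $x$, a function studied by Lim and McCann [LM20]. It is strongly concave and vanishes at the vertices, so its negative is a natural regularizer. However, it is built from the concave envelope of $\|x\|^2$, and maximizing a convex quadratic over a polytope is NP-hard even in rank one [PV91]. We get around this in two steps. First, for a projection of fixed rank, we approximate the largest projected variance within a small *relative* error by a computable function that keeps its curvature exactly. Second, we show that random projections of fixed rank lose almost nothing in probability, although there may be exponentially many vertices to keep apart. The reason is a dimension-free maximal inequality for the set of nearly optimal directions (Lemma 3.7).

Several tools are borrowed. The change of variables in §3.2 is that of [FKPS25, Fri26], with normal cones replaced by the contact sets familiar from the Alexandrov–Bakelman–Pucci estimate [CC95]. Ta-Shma [TS15] uses a similar shift to prove the isolation lemma. Subdividing the range of a low-rank map is standard in global optimization [Vav92, MS13], and we represent envelopes as Balas does [Bal98]. Rotation of a Gaussian pair comes from [Pis86], and its use here resembles the shadow bounds of [KS06]. Hadamard matrices with random signs are used as in [AC09].

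## 2. Preliminaries.

We make two standing assumptions.

ASSUMPTION 2.1 (Polytope). *The data $A$ and $b$ are rational, and $F$ is bounded and contains more than one point.*

ASSUMPTION 2.2 (Random cost). *In probabilistic statements $c=\bar c+\sigma g$, where $\bar c\in\mathbb R^n$ and $\sigma>0$ are fixed and $g$ is a standard Gaussian vector.*

The polytope need not have full dimension, so bounded LPs in standard form are included. Rationality is needed only for running times. Norms are Euclidean unless marked, and $C$ denotes an absolute constant that may change from line to line.

Let $\mathcal V$ be the vertex set of $F$, let $D$ be its diameter, and let $p^*(c)$ be the optimal value of (P). Almost surely (P) has a unique solution, which we denote by $x(c)$. The *Gaussian width* and the *local width* are

$$w=\mathbb E\max_{x\in F}g^Tx,\qquad w_{\rm loc}=-\mathbb E\,g^Tx(c).$$

Our bounds are expressed through the ratios

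$$s=\frac{\delta w}{\sigma},\qquad s_{\rm loc}=\frac{\delta w_{\rm loc}}{\sigma},\qquad \rho=\frac Dw .$$

A segment of length $D$ has width $D/\sqrt{2\pi}$, so $\rho\le\sqrt{2\pi}$.

Fix a vertex $v_0$ that minimizes $\bar c^Tx$ over $F$, and define

$$Y=g^T(v_0-x(c)),\qquad Y^*=\max_{x\in F}g^T(v_0-x).$$

These have means $w_{\rm loc}$ and $w$. The optimality of $v_0$ for $\bar c$ and of $x(c)$ for $c$ gives

$$0\le \bar c^T(x(c)-v_0)\le\sigma Y\le\sigma Y^*. \tag{2.1}$$

Hence $0\le w_{\rm loc}\le w$. If $\bar c=0$, then $Y=Y^*$ and $w_{\rm loc}=w$. Since $Y^*$ is a $D$-Lipschitz function of $g$, Gaussian concentration [BLM13, Chapter 5] gives

$$\mathbb E\,e^{\lambda(Y^*-w)}\le e^{\lambda^2D^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{2.2}$$

We also need the following case of the matrix deviation inequality of Liaw, Mehrabian, Plan, and Vershynin [LMPV17].

THEOREM 2.3. *Let $S$ be an $r\times n$ matrix of independent uniform signs, and let $T\subset\mathbb R^n$ be bounded and symmetric. For every $t\ge0$, with probability at least $1-2e^{-t^2}$,*

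$$\sup_{z\in T}\big|\,\|Sz\|-\sqrt r\,\|z\|\,\big|\le C\Big(\mathbb E\sup_{z\in T}g^Tz+t\sup_{z\in T}\|z\|\Big).$$

## 3. Main result.

Fix a rational $\varepsilon\in(0,\frac12]$. The next two theorems hold with a constant $s_0>0$ that depends only on $\varepsilon$.

THEOREM 3.1. *From $A$, $b$, and $O(n/\varepsilon^3)$ random signs, one can define a continuous 1-strongly convex function $\phi$ on $F$ with the following properties.*

*(a) The function $\phi$ vanishes on $\mathcal V$, and $c^Tx_\delta(c)-p^*(c)\le\delta|\phi(x_\delta(c))|$ for all $c$ and $\delta$. In particular, $x_\delta(c)$ solves (P) whenever it is a vertex.*

*(b) For rational $c$ and $\delta$, the point $x_\delta(c)$ can be computed to within $2^{-k}$ in time polynomial in $k$ and the encoding length of $(A,b,c,\delta)$. The polynomial has degree $O(\varepsilon^{-3})$.*

*(c) For all $\bar c$, $\sigma$, and $\delta$,*
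$$\mathbb P\{x_\delta(c)=x(c)\}\ge \exp\big(-s-\tfrac12\rho^2s^2\big)-\varepsilon s.$$

*(d) For all $\bar c$, $\sigma$, and $\delta$ with $s\le s_0$,*
$$\mathbb P\{x_\delta(c)\ne x(c)\}\le(1+\varepsilon)s_{\rm loc}+e^{-1/\sqrt s}.$$

*Parts (a) and (b) hold for every choice of signs. The probabilities in (c) and (d) are over the cost and the signs, which are independent.*

THEOREM 3.2. *Let $R:\mathbb R^n\to\mathbb R^n$ be any $(1/\delta)$-Lipschitz map. It may depend on $F$, $\bar c$, and $\sigma$.*

*(a) If $\bar c=0$, then*
$$\mathbb P\{R(c)=x(c)\}\le\exp\big(-(\sqrt s-\rho s/\sqrt2)_+^2\big).$$

*(b) For every $\bar c$, if $s\le s_0$, then*
$$\mathbb P\{R(c)\neq x(c)\}\ge(1-\varepsilon)s_{\rm loc}-e^{-1/\sqrt s}.$$

By conditioning, Theorem 3.2 also covers random maps that are independent of $c$. In particular it covers every 1-strongly convex regularizer chosen independently of $c$.

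Theorems 3.1(d) and 3.2(b) match at each base cost, uniformly over all polytopes and dimensions. Theorems 3.1(c) and 3.2(a) cover larger parameters. If $\bar c=0$, $s$ is fixed, and $\rho\to0$, then the supremum of the success probabilities of $(1/\delta)$-Lipschitz maps tends to $e^{-s}$, because $\varepsilon$ is arbitrary.

We construct $\phi$ in §3.1, prove Theorem 3.2 in §3.2, and finish the proof of Theorem 3.1 in §§3.3–3.4.

**3.1. The regularizer.** For an $r\times n$ matrix $S$ and $x\in F$, let

$$V_S(x)=\max\big\{\mathbb E\|S(X-x)\|^2 \;\big|\; X\text{ a random point of }F,\ \mathbb EX=x\big\}.$$

Replacing each value of $X$ by a random vertex with that mean does not decrease the variance. The maximum is therefore attained by a distribution on $\mathcal V$. Also $V_S=0$ on $\mathcal V$.

LEMMA 3.3. *Fix an integer $r\ge1$ and a rational $\alpha\in(0,1]$. Let $S$ be a rational $r\times n$ matrix, and let $\beta$ be a positive integer with $\|Sx\|_\infty\le\beta$ on $F$. There are continuous functions $\psi_S$ and $\psi_S^J$, $J=0,1,\dots$, on $F$ such that*

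$$V_S\le\psi_S\le(1+2\alpha)V_S,\qquad 0\le\psi^J_S-\psi_S\le 2r\beta^24^{-J}. \tag{3.1}$$

*Each of these functions is concave after $\|Sx\|^2$ is added to it. For rational $x\in F$, the value $\psi_S^J(x)$ can be computed exactly in time polynomial in $J$ and the encoding length of $(A,b,S,\beta,x)$, with degree $O(r)$.*

*Proof.* By scaling $S$ we may assume $\beta=1$. For $j\ge0$ define

$$\mu_j=1+\alpha\Big(2-\frac1{j+1}\Big),\qquad \eta_j=\frac{\alpha}{4(j+2)^2},\qquad \Gamma_j=\big(2^{-j}\mathbb Z\cap[-1,1]\big)^r.$$

Then $1+\alpha\le\mu_j\le1+2\alpha\le3$. Since $\mu_{j+1}-\mu_j=\alpha/((j+1)(j+2))\ge3\eta_j$, we also have $\mu_j(1+\eta_j)\le\mu_{j+1}$.

Let $\omega_j$ be the piecewise linear interpolant of $t^2$ at the knots

$$0\quad\text{and}\quad\pm\alpha2^{-j}\Big(1+\frac{\alpha}{j+2}\Big)^i,\qquad i=0,1,\dots,$$

where we stop once the knots cover $[-2,2]$. On an interval of length $l$, the interpolation error lies between $0$ and $l^2/4$. Hence $\Omega_j(t)=\sum_{i=1}^r\omega_j(t_i)$ satisfies

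$$\|t\|^2\le\Omega_j(t)\le(1+\eta_j)\|t\|^2+\tfrac14r\alpha^24^{-j}\qquad\text{on }[-2,2]^r. \tag{3.2}$$

For fixed $\alpha$ there are $O((j+1)^2)$ knots, so $\Omega_j$ is a maximum of $O((j+1)^{2r})$ affine functions.

For $\tau\in\Gamma_j$, let $W_{j,\tau}(x)$ be the maximum of $\mathbb E\,\Omega_j(SX-\tau)$ over random points $X$ of $F$ with mean $x$. Write $\Omega_j(Sx-\tau)=\max_i(p_i^Tx+q_i)$. Then

$$W_{j,\tau}(x)=\max\Big\{\sum_i(p_i^Tx_i+q_i\lambda_i)\;\Big|\;\sum_ix_i=x,\ \sum_i\lambda_i=1,\ Ax_i\le\lambda_ib,\ \lambda_i\ge0\Big\}. \tag{3.3}$$

Indeed, splitting $X$ according to the maximizing piece gives a feasible point of (3.3) with the same value. Conversely, a feasible point gives a distribution with atoms $x_i/\lambda_i$ and no smaller value; here $\lambda_i=0$ forces $x_i=0$ because $F$ is bounded. Thus $W_{j,\tau}$ is concave and piecewise linear, and it is the value of an LP of polynomial size. Define

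$$\psi_{j,\tau}(x)=\mu_jW_{j,\tau}(x)-\|Sx-\tau\|^2,\qquad \psi_S=\inf_{j\ge0,\ \tau\in\Gamma_j}\psi_{j,\tau},\qquad \psi_S^J=\min_{j\le J,\ \tau\in\Gamma_j}\psi_{j,\tau}.$$

Each $\psi_{j,\tau}(x)+\|Sx\|^2$ is concave, and infima preserve this property.

Fix $x\in F$, and write $V=V_S(x)$ and $d=\|Sx-\tau\|$. If $\mathbb EX=x$, then $\mathbb E\|SX-\tau\|^2=\mathbb E\|S(X-x)\|^2+d^2$. So (3.2) gives

$$\mu_jV+\alpha d^2\le\psi_{j,\tau}(x)\le\mu_{j+1}V+2\alpha d^2+\tfrac34r\alpha4^{-j}. \tag{3.4}$$

A point $\tau_j\in\Gamma_j$ nearest to $Sx$ has $d^2\le r4^{-j}/4$, and therefore

$$\psi_{j,\tau_j}(x)\le\mu_{j+1}V+\tfrac54r\alpha4^{-j}. \tag{3.5}$$

The first part of (3.1) follows from (3.4), and from (3.5) as $j\to\infty$. For $j>J$ and any $\tau\in\Gamma_j$,

$$\psi_{j,\tau}(x)\ge\mu_{J+1}V\ge\psi_{J,\tau_J}(x)-\tfrac54r\alpha4^{-J}.$$

This proves the second part. It also shows that $\psi_S$ is a uniform limit of continuous functions.

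It remains to evaluate $\psi_S^J(x)$, which is a minimum of exponentially many terms. Take a minimizing pair $(j,\tau)$ with the smallest $j$. We claim that $d^2<5r4^{-j}$. For $j=0$ this holds because $d^2\le4r$. If $j\ge1$ and the claim fails, then (3.4) and (3.5) give

$$\psi_{j,\tau}(x)\ge\mu_jV+\tfrac54r\alpha4^{-(j-1)}\ge\psi_{j-1,\tau_{j-1}}(x),$$

contrary to the choice of $j$. So at each level it suffices to solve (3.3) for at most $(2\sqrt{5r}+1)^r$ grid points near $Sx$. □

We now define the regularizer. Put

$$\alpha=\varepsilon/20,\qquad r=\lceil C_0/\alpha^3\rceil,$$

where the absolute constant $C_0$ is fixed in §3.4. Draw an $r\times n$ matrix $S$ of independent uniform signs. Let $N$ be the least power of two with $N\ge n$. Let $h_1,\dots,h_N\in\{\pm1\}^n$ be the rows of the Sylvester–Hadamard matrix of order $N$, cut to their first $n$ entries, and set $S_i=S\operatorname{diag}(h_i)$. Each $S_i$ has the distribution of $S$. Because $\sum_ih_ih_i^T=NI$, we have $\sum_iS_i^TS_i=rNI$ for every choice of signs.

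Apply Lemma 3.3 to each $S_i$. For $\beta$ take an integer bound on $\|x\|_1$ over $F$, obtained by bounding each coordinate with two LPs. Define

$$\phi(x)=-\frac1{2rN}\sum_{i=1}^N\psi_{S_i}(x). \tag{3.6}$$

*Proof of Theorem 3.1(a) and (b).* The function

$$\phi(x)-\tfrac12\|x\|^2=-\frac1{2rN}\sum_i\big(\psi_{S_i}(x)+\|S_ix\|^2\big)$$

is convex by Lemma 3.3. By (3.1), $\phi\le0$ on $F$ and $\phi=0$ on $\mathcal V$. Comparing $x_\delta(c)$ with an optimal vertex of (P) gives $c^Tx_\delta(c)+\delta\phi(x_\delta(c))\le p^*(c)$. This proves (a).

For (b), let $\phi^J$ be given by (3.6) with $\psi_{S_i}^J$ in place of $\psi_{S_i}$. It is 1-strongly convex, and $0\le\phi-\phi^J\le\beta^24^{-J}$. By strong convexity, the minimizer $x^J$ of $c^Tx+\delta\phi^J(x)$ over $F$ satisfies $\|x^J-x_\delta(c)\|^2\le2\beta^24^{-J}$. So we may take $J=O(k+\log\beta)$.

This objective can be evaluated exactly in polynomial time. In coordinates on the affine hull of $F$, its epigraph, truncated above, is a convex body with a polynomial-time membership test. The body has inner and outer balls of polynomial encoding length, since $|\phi^J|\le C\beta^2$. The ellipsoid method [GLS88, §4.3] therefore minimizes the objective in time polynomial in the input length and the number of digits required. Strong convexity converts the error in value into an error in $x$. □

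Suppose that (P) has the unique solution $v$. Define the *growth constant* and the set of *normalized directions* by

$$\kappa(c)=\min_{u\in\mathcal V\setminus\{v\}}\frac{2c^T(u-v)}{\|u-v\|^2},\qquad T_c=\Big\{\pm\frac{u-v}{\sqrt{2c^T(u-v)}}\;\Big|\;u\in\mathcal V\setminus\{v\}\Big\}.$$

The largest norm of a point of $T_c$ is $\kappa(c)^{-1/2}$.

LEMMA 3.4. *Suppose that (P) has the unique solution $v$, and put*
$$Q=\frac1{rN}\sum_{i=1}^N\max_{z\in T_c}\|S_iz\|^2.$$
*If $(1+2\alpha)\delta Q\le1$, then $x_\delta(c)=v$.*

*Proof.* If $X$ is a random vertex with mean $x$, then

$$\mathbb E\|S_i(X-x)\|^2\le\mathbb E\|S_i(X-v)\|^2\le2\max_{z\in T_c}\|S_iz\|^2\;c^T(x-v).$$

With (3.1) and (3.6), this gives $-\phi(x)\le(1+2\alpha)Q\,c^T(x-v)$. Hence $c^Tx+\delta\phi(x)\ge c^Tv=c^Tv+\delta\phi(v)$ on $F$. □

The condition in Lemma 3.4 is unchanged when $F$ is translated, or when $c$ and $\delta$ are both divided by $\sigma$. The same is true of the statement of Theorem 3.2. For the rest of §3 we therefore assume that

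$$v_0=0,\qquad\sigma=1.$$

Then $s=\delta w$, $s_{\rm loc}=\delta w_{\rm loc}$, and $\|x\|\le D$ on $F$.

**3.2. Tiling and packing.** Let $G$ be the density of $c$, and define

$$Z=\exp\big(\delta Y-\tfrac12\delta^2\|x(c)\|^2\big)=\frac{G(c+\delta x(c))}{G(c)}.$$

We write $\mathbb E[Z;\mathcal E]$ for the expectation of $Z$ times the indicator of an event $\mathcal E$.

LEMMA 3.5. *We have*
$$\mathbb E[Z;\kappa(c)\ge\delta]=1,\qquad \mathbb P\{\kappa(c)\ge\delta\}\ge\exp\big(-s-\tfrac12\rho^2s^2\big). \tag{3.7}$$
*For every $(1/\delta)$-Lipschitz map $R$,*
$$\mathbb E[Z;R(c)=x(c)]\le1. \tag{3.8}$$

*Proof.* For $v\in\mathcal V$, let $K_v$ be the set of $y$ for which $v$ minimizes $y^Tu-\frac\delta2\|u\|^2$ over $u\in\mathcal V$. These polyhedra cover $\mathbb R^n$ and overlap only in hyperplanes. Expanding the square shows that $c+\delta v\in K_v$ if and only if $c^T(u-v)\ge\frac\delta2\|u-v\|^2$ for all $u\in\mathcal V$. This says that $x(c)=v$ and $\kappa(c)\ge\delta$. Therefore

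$$\mathbb E[Z;\kappa(c)\ge\delta]=\sum_v\int_{K_v-\delta v}G(c+\delta v)\,dc=\sum_v\int_{K_v}G(y)\,dy=1.$$

For $y=\bar c+g$ we have $G(y-\delta v)=G(y)\exp(\delta g^Tv-\frac12\delta^2\|v\|^2)$, and $g^Tv\ge-Y^*$. Hence

$$\mathbb P\{\kappa(c)\ge\delta\}=\sum_v\int_{K_v}G(y-\delta v)\,dy\ge\mathbb E\exp\big(-\delta Y^*-\tfrac12\delta^2D^2\big).$$

Jensen's inequality completes the proof of (3.7).

For (3.8), let $E_v=\{c\mid R(c)=x(c)=v\}$ and take $0<\delta'<\delta$. The sets $E_v+\delta'v$ are disjoint. Indeed, if $c+\delta'v=c'+\delta'v'$ with $c\in E_v$ and $c'\in E_{v'}$, then

$$\delta\|v-v'\|\le\|c-c'\|=\delta'\|v-v'\|,$$

so $v=v'$. Thus $\sum_v\int_{E_v}G(c+\delta'v)\,dc\le1$. Let $\delta'\uparrow\delta$ and apply Fatou's lemma. □

When $s$ is small, $Z$ is rarely much larger than one. On the event $\delta Y^*>\alpha$ we have $e^{Y^*/w}\ge e^{\alpha/s}$. So (2.2) and $\rho\le\sqrt{2\pi}$ give

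$$\mathbb E\big[e^{\delta Y^*};\delta Y^*>\alpha\big]\le e^{-\alpha/s}\,\mathbb E\,e^{(1+s)Y^*/w}\le Ce^{-\alpha/s}\qquad\text{for }s\le1. \tag{3.9}$$

COROLLARY 3.6. *If $s\le1$, then $\mathbb P\{\kappa(c)<\delta\}\le e^\alpha s_{\rm loc}+Ce^{-\alpha/s}$.*

*Proof.* By (3.7) and $Y\ge0$,

$$\mathbb P\{\kappa(c)<\delta\}=\mathbb E[Z-1;\kappa(c)\ge\delta]\le\mathbb E[e^{\delta Y}-1].$$

Where $\delta Y^*\le\alpha$, we have $e^{\delta Y}-1\le e^\alpha\delta Y$. The remaining part is bounded by (3.9). □

*Proof of Theorem 3.2.* Let $\mathcal E$ be the event $R(c)=x(c)$.

*Part (a).* Here $Y=Y^*$. We may assume that $\mathbb P(\mathcal E)=e^{-q}>0$. Put $m=\mathbb E[Y^*\mid\mathcal E]$. Apply Jensen's inequality, conditionally on $\mathcal E$, to (3.8) and to (2.2). This gives

$$\delta m\le q+\tfrac12\delta^2D^2,\qquad \lambda(w-m)\le q+\tfrac12\lambda^2D^2\quad\text{for all }\lambda>0.$$

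Optimizing over $\lambda$ gives $w-m\le D\sqrt{2q}$. Hence

$$s=\delta w\le q+\delta D\sqrt{2q}+\tfrac12\delta^2D^2=\big(\sqrt q+\rho s/\sqrt2\big)^2,$$

which is the required bound on $q$.

*Part (b).* We first bound $\mathbb E\|x(c)\|^2$. By (2.1), $-p^*(c)=Y-\bar c^Tx(c)\le Y$. Fix $u\in F$. Since $0\in F$ and $\bar c^Tu\ge0$,

$$-p^*(c)\ge(-c^Tu)_+\ge(-g^Tu)_+-\bar c^Tu.$$

Taking expectations gives $\|u\|\le\sqrt{2\pi}\,(w_{\rm loc}+\bar c^Tu)$ for every $u\in F$. Substitute $u=x(c)$ and use (2.1) again to get $\mathbb E\|x(c)\|\le2\sqrt{2\pi}\,w_{\rm loc}$. As $\|x(c)\|\le D\le\sqrt{2\pi}\,w$, we obtain

$$\mathbb E\|x(c)\|^2\le4\pi\,w\,w_{\rm loc}.$$

Together with (3.8), this yields

$$\mathbb E[Z;\mathcal E^c]\ge\mathbb EZ-1\ge\mathbb E\log Z\ge(1-2\pi s)s_{\rm loc}.$$

On the other hand, $Z\le e^{\delta Y^*}$, so (3.9) gives $\mathbb E[Z;\mathcal E^c]\le e^\alpha\,\mathbb P(\mathcal E^c)+Ce^{-\alpha/s}$. Therefore

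$$\mathbb P(\mathcal E^c)\ge e^{-\alpha}(1-2\pi s)s_{\rm loc}-Ce^{-\alpha/s}.$$

Since $\alpha=\varepsilon/20$, this proves (b) once $s_0$ is small enough in terms of $\varepsilon$. □

**3.3. The width of the normalized directions.** The previous subsection controls the radius of $T_c$. To apply Theorem 2.3 we also need its Gaussian width. Let $\xi$ be a standard Gaussian vector independent of $g$, and define

$$\|\xi\|_c=\max_{z\in T_c}\xi^Tz,\qquad\gamma(c)=\mathbb E_\xi\|\xi\|_c.$$

Because $T_c$ is symmetric,

$$\kappa(c)^{-1/2}\le\sqrt{\pi/2}\;\gamma(c). \tag{3.10}$$

For a general set, the squared width can be of order $n$ times the squared radius. The next lemma shows that the tail bound for $T_c$ has no such factor.

LEMMA 3.7. *For every $y>0$,*
$$\mathbb P\{\gamma(c)^2>y\}\le\frac{Cw_{\rm loc}}{y}+Ce^{-y/(12w)}.$$

*Proof.* For $\theta\in\mathbb R$ put

$$g_\theta=g\cos\theta+\xi\sin\theta,\qquad \xi_\theta=-g\sin\theta+\xi\cos\theta,\qquad c_\theta=\bar c+g_\theta.$$

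For each $\theta$, the pair $(c_\theta,\xi_\theta)$ has the distribution of $(c,\xi)$. Define

$$f_u(\theta)=-c_\theta^Tu,\qquad f=\max_{u\in\mathcal V}f_u,\qquad Y_\theta=-g_\theta^Tx(c_\theta).$$

Almost surely the trigonometric polynomials $f_u$ are distinct, so ties occur at only finitely many angles in a period. Between these angles $f''=-Y_\theta\le0$, by (2.1). At these angles $f'$ can only jump upward. Let $\nu$ be the nonnegative measure that records the jumps. Since $f'$ is periodic,

$$\nu([0,2\pi))=\int_0^{2\pi}Y_\theta\,d\theta,\qquad\text{and so}\qquad\mathbb E\,\nu([0,2\pi))=2\pi w_{\rm loc}. \tag{3.11}$$

Define

$$M(\theta)=\sup_{0<\lambda\le1}\frac{\nu([\theta-\lambda,\theta+\lambda])}{2\lambda},\qquad B=\max_{u,u'\in F}g^T(u-u')+\max_{u,u'\in F}\xi^T(u-u').$$

Fix $K>0$. By the Hardy–Littlewood maximal inequality on the circle, the set of $\theta\in[0,2\pi)$ with $M(\theta)>K$ has length at most $3\nu([0,2\pi))/K$. The variable $B$ is a sum of four variables, each distributed as $Y^*$. Hölder's inequality and (2.2) give $\mathbb Ee^{B/w}\le C$, so $\mathbb P\{B>K\}\le Ce^{-K/w}$.

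Suppose now that $B\le K$, that $M(\theta)\le K$, and that $c_\theta$ has the unique solution $v$. We claim that $\|\xi_\theta\|_{c_\theta}^2\le3K$. Since $f''\le\nu$ as measures, integrating twice gives

$$f(\theta+\lambda)\le f_v(\theta)+\lambda f_v'(\theta)+K\lambda^2\qquad\text{for }|\lambda|\le1.$$

Let $u\neq v$ be a vertex. Since $0\in F$, we have $|f_u''|\le B\le K$ everywhere. Hence

$$f(\theta+\lambda)\ge f_u(\theta+\lambda)\ge f_u(\theta)+\lambda f_u'(\theta)-\tfrac12K\lambda^2.$$

Put $t=f_u'(\theta)-f_v'(\theta)=-\xi_\theta^T(u-v)$. The last two displays imply

$$c_\theta^T(u-v)\ge\lambda t-\tfrac32K\lambda^2\qquad\text{for }|\lambda|\le1.$$

As $|t|\le B\le K$, we may take $\lambda=t/(3K)$. This gives $c_\theta^T(u-v)\ge t^2/(6K)$, which proves the claim.

Average over $\theta$, take expectations, and use (3.11). The result is

$$\mathbb P\{\|\xi\|_c^2>3K\}\le\frac{3w_{\rm loc}}K+Ce^{-K/w}. \tag{3.12}$$

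Finally, fix $c$. The function $\|\cdot\|_c$ is $\kappa(c)^{-1/2}$-Lipschitz. By the Gaussian Poincaré inequality and (3.10), the variance of $\|\xi\|_c$ is at most $\frac\pi2\gamma(c)^2$. The Paley–Zygmund inequality then gives

$$\mathbb P_\xi\{\|\xi\|_c>\gamma(c)/2\}\ge\frac1{4(1+\pi/2)}>\frac1{11}.$$

Hence $\mathbb P\{\gamma(c)^2>y\}\le11\,\mathbb P\{\|\xi\|_c^2>y/4\}$. Apply (3.12) with $K=y/12$. □

**3.4. The probability of exactness.** We can now combine the estimates.

*Proof of Theorem 3.1(c) and (d).* Condition on $c$, and write $\kappa=\kappa(c)$ and $\gamma=\gamma(c)$. By Theorem 2.3 and (3.10), there are variables $\Delta_i\ge0$ and an absolute constant $C_1$ such that

$$\max_{z\in T_c}\|S_iz\|\le\sqrt{r/\kappa}+\gamma\Delta_i,\qquad\mathbb E\big[e^{\Delta_i^2/C_1}\mid c\big]\le2.$$

Let $\Xi$ be the average of $\Delta_1^2,\dots,\Delta_N^2$. By convexity, $\mathbb E[e^{\Xi/C_1}\mid c]\le2$; independence of the $S_i$ is not needed. The inequality $(a+a')^2\le(1+\alpha)a^2+(2/\alpha)a'^2$ gives

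$$Q\le\frac{1+\alpha}{\kappa}+\frac{2\gamma^2\Xi}{\alpha r}.$$

Put $y=\alpha^2r/(42\delta)$. If $\kappa\ge(1+6\alpha)\delta$ and $\gamma^2\Xi\le y$, then

$$(1+2\alpha)\delta Q\le\frac{1+5\alpha}{1+6\alpha}+\frac\alpha7\le1.$$

Lemma 3.4 therefore shows that

$$\mathbb P\{x_\delta(c)\ne x(c)\}\le\mathbb P\{\kappa<(1+6\alpha)\delta\}+\mathbb P\{\gamma^2\Xi>y\}. \tag{3.13}$$

To bound the last term, let $U$ be an independent exponential variable with mean one. By Markov's inequality,

$$\mathbb P\{\gamma^2\Xi>y\mid c\}\le2e^{-y/(C_1\gamma^2)}=2\,\mathbb P\{\gamma^2>y/(C_1U)\mid c\}.$$

Take expectations and apply Lemma 3.7 conditionally on $U$. Splitting at $U=\sqrt z$ shows that $\mathbb Ee^{-z/U}\le2e^{-\sqrt z}$ for $z>0$. Thus, for an absolute constant $C_2\ge1$,

$$\mathbb P\{\gamma^2\Xi>y\}\le\frac{C_2w_{\rm loc}}y+C_2\exp\Big(-\sqrt{\frac{y}{C_2w}}\Big). \tag{3.14}$$

Choose $C_0=42C_2C_3$, where $C_3\ge2C_2$ is so large that $C_2e^{1-\sqrt{C_3}}\le\frac12$. Then $y\ge C_2C_3/(\alpha\delta)$. The first term in (3.14) is at most $\alpha s_{\rm loc}$, and the second is at most $C_2\exp(-\sqrt{C_3/(\alpha s)})$. Since $e^{-\sqrt z}\le2/z$, the second term is at most $\alpha s$. For $s\le1$ it is also at most $\frac12e^{-1/\sqrt s}$, because $\sqrt{C_3/s}\ge\sqrt{C_3}-1+1/\sqrt s$. Hence

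$$\mathbb P\{\gamma^2\Xi>y\}\le2\alpha s\ \ \text{for all }s,\qquad \mathbb P\{\gamma^2\Xi>y\}\le\alpha s_{\rm loc}+\tfrac12e^{-1/\sqrt s}\ \ \text{for }s\le1. \tag{3.15}$$

*Part (c).* Let $\Phi(s)=\exp(-s-\frac12\rho^2s^2)$. On $[0,\infty)$ we have $|\Phi'|\le1+\rho e^{-1/2}\le3$. Applying (3.7) with $(1+6\alpha)\delta$ in place of $\delta$ gives

$$\mathbb P\{\kappa\ge(1+6\alpha)\delta\}\ge\Phi((1+6\alpha)s)\ge\Phi(s)-18\alpha s.$$

By (3.13) and (3.15), the probability of exactness is at least $\Phi(s)-20\alpha s=\Phi(s)-\varepsilon s$.

*Part (d).* Let $s\le\frac12$, and apply Corollary 3.6 with $(1+6\alpha)\delta\le2\delta$ in place of $\delta$. By (3.13) and (3.15),

$$\mathbb P\{x_\delta(c)\ne x(c)\}\le\big(e^\alpha(1+6\alpha)+\alpha\big)s_{\rm loc}+Ce^{-\alpha/(2s)}+\tfrac12e^{-1/\sqrt s}.$$

The coefficient of $s_{\rm loc}$ is at most $1+\varepsilon$. The middle term is at most $\frac12e^{-1/\sqrt s}$ once $s_0$ is small enough in terms of $\varepsilon$. □

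## 4. Choosing the parameter.

Theorem 3.1 gives a rule for choosing $\delta$ before the cost is seen. Since $\rho^2\le2\pi$, part (c) implies

$$\mathbb P\{x_\delta(c)\ne x(c)\}\le(1+\varepsilon)s+\pi s^2.$$

Let $\zeta\le\frac14$ be an acceptable failure probability, and let $\hat w$ be any upper bound on $w$. Then

$$\delta=\frac{\zeta\sigma}{2\hat w} \tag{4.1}$$

gives exactness with probability at least $1-\zeta$, for every base cost. For example, suppose that the constraints include $x\ge0$ and $\sum_ix_i\le1$. Then we may take $\hat w=\sqrt{2\log 2n}$, whatever the other constraints are.

No rule like (4.1) is available for Tikhonov regularization. The following example shows the same for smooth regularizers of bounded condition number, even when they are adapted to the polytope.

PROPOSITION 4.1. *Let $c$ be standard Gaussian in $\mathbb R^2$, and fix $L\ge1$ and $\delta>0$. There is a rational polygon $F$ with $w\le3$ such that every 1-strongly convex $\phi:\mathbb R^2\to\mathbb R$ with $L$-Lipschitz gradient has $\mathbb P\{x_\delta(c)\ne x(c)\}\ge0.49$.*

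*Proof.* For $\eta\in(0,1]$, take a rational polygon $F_0$ in the unit disc that contains the origin and whose normal cones have angles at most $\eta$. Let $F=[-e_1,e_1]+\eta F_0$. Its normal cones also have angles at most $\eta$, and $w\le2\,\mathbb E\|g\|\le3$.

By strong convexity, one of the points $z=\pm e_1$ has a gradient $p=\nabla\phi(z)$ with $\|p\|\ge1$. With probability $\frac12$, the vertex $v=x(c)$ lies in $z+\eta F_0$, and then $\|\nabla\phi(v)-p\|\le L\eta$. If also $x_\delta(c)=v$, then $-c$ and $-c-\delta\nabla\phi(v)$ both lie in the normal cone at $v$. The component of $\delta\nabla\phi(v)$ orthogonal to $c$ therefore has length at most $\eta\|c+\delta\nabla\phi(v)\|$. Dividing by $\delta\|p\|$, we find that

$$|\sin\angle(c,p)|\le\eta\,(2L+1+\|c\|/\delta).$$

The probability of this event does not depend on $p$, and it tends to zero with $\eta$. □

## 5. Discussion.

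In [Fri05], nondifferentiable regularizers were admitted so that exactness would cover choices such as the $\ell_1$ norm. Theorem 3.1 and Proposition 4.1 give a further reason to look beyond smooth, well-conditioned regularizers: doing so makes possible a threshold that depends on the polytope only through its width. For the regularizer (3.6), both difficulties mentioned in §1 are removed. The parameter is given in advance by (4.1), with a controlled chance of failure, and exactness can be recognized without dual variables. The test tolerates inexact solves, since a vertex that is within $\eta$ of optimal for $(\mathrm P_\delta)$ is within $\eta$ of optimal for (P).

Some additive term is needed in Theorem 3.2(b). If $F=[0,1]$ and $\bar c\to\infty$ with $\sigma$ and $\delta$ fixed, then the constant map $R=0$ fails with probability $o(s_{\rm loc})$. We have not tried to optimize this term.

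The algorithm is polynomial but is not meant for practical use. It relies on the ellipsoid method, and its degree grows as $\varepsilon$ decreases. A large rank is needed only for the sharp constant. With $r=\alpha=1$, inequalities (3.7), (3.13), and (3.14) still bound the failure probability by $Cs$, and each LP (3.3) involves only $O(J^2)$ copies of the constraints. We do not know whether a bound of order $s$ can be attained by a regularizer with a conic formulation of polynomial size, which an interior-point method could use directly.

Finally, our probability bounds require a bounded feasible set and noise in every coordinate of the cost. Such noise makes the solution of (P) unique. The results therefore say nothing about the size of the threshold when regularization is used to select among the solutions of a degenerate LP.

## REFERENCES

[AC09] N. Ailon and B. Chazelle, *The fast Johnson–Lindenstrauss transform and approximate nearest neighbors*, SIAM J. Comput. **39** (2009), 302–322.

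[AH21] D. Azagra and P. Hajłasz, *Lusin-type properties of convex functions and convex bodies*, J. Geom. Anal. **31** (2021); arXiv:2011.10279.

[Bal98] E. Balas, *Disjunctive programming: Properties of the convex hull of feasible points*, Discrete Appl. Math. **89** (1998), 3–44.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration inequalities*, Oxford University Press, Oxford, 2013.

[CC95] L. A. Caffarelli and X. Cabré, *Fully nonlinear elliptic equations*, American Mathematical Society, Providence, RI, 1995.

[FKPS25] M. P. Friedlander, S. Kubal, Y. Plan, and M. S. Scott, *Average-case thresholds for exact regularization of linear programs*, arXiv:2510.13083, 2025.

[Fri05] M. P. Friedlander, *Exact regularization of linear programs*, Tech. Rep. TR-2005-31, Department of Computer Science, University of British Columbia, 2005.

[Fri26] ———, *Smoothed analysis of stability radii over 0/1 polytopes*, arXiv:2611.01584, 2026.

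[FT07] M. P. Friedlander and P. Tseng, *Exact regularization of convex programs*, SIAM J. Optim. **18** (2007), 1326–1350.

[GLS88] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer, Berlin, 1988.

[GN24] A. González-Sanz and M. Nutz, *Quantitative convergence of quadratically regularized linear programs*, arXiv:2408.04088, 2024.

[KS06] J. A. Kelner and D. A. Spielman, *A randomized polynomial-time simplex algorithm for linear programming*, Proc. 38th ACM Symposium on Theory of Computing, 2006, pp. 51–60.

[LM20] T. Lim and R. J. McCann, *Geometrical bounds for the variance and recentered moments*, arXiv:2001.11851, 2020.

[LMPV17] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, *A simple tool for bounding the deviation of random matrices on geometric sets*, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2169, Springer, 2017, pp. 277–299.

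[MM79] O. L. Mangasarian and R. R. Meyer, *Nonlinear perturbation of linear programs*, SIAM J. Control Optim. **17** (1979), 745–752.

[MS13] S. Mittal and A. S. Schulz, *An FPTAS for optimizing a class of low-rank functions over a polytope*, Math. Program. **141** (2013), 103–120.

[Pis86] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986, pp. 167–241.

[PV91] P. M. Pardalos and S. A. Vavasis, *Quadratic programming with one negative eigenvalue is NP-hard*, J. Global Optim. **1** (1991), 15–22.

[ST04] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM **51** (2004), 385–463.

[TS15] N. Ta-Shma, *A simple proof of the isolation lemma*, Electronic Colloquium on Computational Complexity, Report TR15-080, 2015.

[Vav92] S. A. Vavasis, *Approximation algorithms for indefinite quadratic programming*, Math. Program. **57** (1992), 279–311.
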